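\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\title{A Short Optimality Proof for\\ Crystal-Free Radio Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A radio without a crystal oscillator suffers from slow clock drift and fast timing jitter. Shaviv, \"Ozg\"ur, and Arbabian found largest zero-error codes for one frame of multi-pulse position modulation under drift without jitter. We give a short proof of their theorem, for every frame size and number of pulses, which treats bounded and unbounded drift together. The idea is that clock distortions commute. As a result, a zero-error code is optimal as soon as its output sets cover the inputs, and their code has this property by its definition. The same covering bound gives their other two optimality results: jitter without drift for any number of pulses, and jitter with unbounded drift for two pulses. For two pulses with jitter and bounded drift we recover their zero-error code, with no claim of optimality.
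\end{abstract}

\section{Introduction}

Removing the crystal oscillator from a wireless sensor makes it smaller and cheaper, but leaves the receiver uncertain about the unit of time in which a message was written. In the millimeter-sized radio of \cite{tabesh}, for instance, a time bin may last anywhere from 4 to 7~ns. That radio spends a pulse in every frame to announce the bin length, and carries 6 bits per frame.

Shaviv, \"Ozg\"ur, and Arbabian \cite{soa} asked how much such a frame can carry with no possibility of error. Their model combines \emph{timing jitter}, studied earlier by Yeung, Cai, Ho, and Wagner \cite{yeung}, with \emph{clock drift}, an unknown stretching factor common to the whole frame. Their main result is an explicit optimal code for drift without jitter \cite[Theorems 1 and 2]{soa}, which raises the 6 bits above to 10.76. The code is defined by a condition on the greatest common divisor of the gaps between pulses. A related gcd condition appears in the Pearson codes for unknown gain and offset \cite{pearson}.

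The proof in \cite{soa} has two stages. For unbounded drift, it characterizes distinguishability by vectors of ratios, and then transforms an arbitrary zero-error code into a subset of the proposed one. For bounded drift, it introduces a second transformation, which rounds the gcd of each codeword down, and shows by contradiction that no two codewords merge. Each of the two solved cases with jitter needs its own distinguishability lemma and its own transformation. The method goes back to Shannon's adjacency reducing mappings \cite{shannon}. Transformations of this kind are also used for timing and duplication channels in \cite{kp,kov}, where optimal codes are built by repeatedly choosing an input and discarding its possible outputs.

Here we replace all of these steps by one observation. Suppose that two inputs are distorted copies of a single signal. Applying to each the distortion that produced the other gives the same result, so the two are indistinguishable. Hence a zero-error code whose output sets cover the inputs is optimal, whatever the channel parameters. For the main theorem, what is left to check is that certain consecutive intervals are disjoint and miss no positive integer. No competing code is transformed, no distinguishability criterion is derived, and unbounded drift needs no separate argument.

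The codes and theorems below are those of \cite{soa}; only the proof is our contribution. Our covering sets group the inputs in the same way as the rounding maps of \cite{soa}. The observation itself is a form of the folklore fact that, in an abelian group, a set and its inverse have the same packings. Levenshtein's equivalence between correcting deletions and correcting insertions \cite{lev} is in the same spirit, as is the practice of bounding codes through a different channel with the same confusable pairs \cite{ck}. None of these results is assumed in what follows.

\section{Channel Model}
\label{sec:model}

We work in the model of \cite{soa}. A frame has $M$ bins, of which $k$ contain a pulse, where $1\le k\le M$. It is described by its \emph{runs}: $x_1$ is the position of the first pulse, and $x_i$ is the distance from pulse $i-1$ to pulse $i$. The input set is therefore
\[
\X=\{\bx\in\{1,2,\ldots\}^k:\ x_1+\cdots+x_k\le M\}.
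\]
The runs are distorted in two ways.

\paragraph*{Clock drift}
All runs are multiplied by the same unknown real number $T\in[T_1,T_2]$, where $T_1>0$. We write $\gamma=T_2/T_1$ and allow $\gamma=\infty$. Throughout, an interval with upper endpoint $\infty$ is a half-line of real numbers.

\paragraph*{Timing jitter}
Run $i$ is further multiplied by its own unknown factor $Z_i\in[a,b]$, where $0<a\le b<\infty$. We write $\xi=b/a$.

The receiver sees $Y_i=TZ_ix_i$ for $i=1,\ldots,k$. Dividing every output by the known constant $T_1a$, we may take $T\in[1,\gamma]$ and $Z_i\in[1,\xi]$. The set of possible distortions is then
\[
\W=\{(TZ_1,\ldots,TZ_k):\ T\in[1,\gamma],\ Z_i\in[1,\xi]\}.
\]
Products of vectors are taken coordinate by coordinate. The \emph{output set} of a vector $\bs\in(0,\infty)^k$, whether or not it is an input, is $\W\bs=\{\bw\bs:\bw\in\W\}$.

Two inputs are \emph{indistinguishable} if their output sets meet. A code $\C\subseteq\X$ is \emph{zero-error} if the output sets of its codewords are pairwise disjoint, and \emph{optimal} if it is a zero-error code of the largest possible size. Its rate is $\log_2|\C|$ bits per frame.

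\section{Optimal Codes}

The following lemma holds for all $(k,M,\xi,\gamma)$ and supplies every upper bound in this paper.

\begin{lemma}\label{lem:cover}
If $\X$ is covered by $n$ output sets $\W\bs_1,\ldots,\W\bs_n$, then every zero-error code has at most $n$ codewords. In particular, a zero-error code whose output sets cover $\X$ is optimal.
\end{lemma}

\begin{proof}
If two inputs $\bx=\bw\bs_j$ and $\bx'=\bw'\bs_j$ lie in the same output set, then
\[
\bw'\bx=\bw'\bw\bs_j=\bw\bx',
\]
so they are indistinguishable. A zero-error code thus has at most one codeword in each of the $n$ sets.
\end{proof}

The codes are built from the following sequence. For $1\le\rho<\infty$, let $\D_\rho=\{d_1,d_2,\ldots\}$, where
\[
d_1=1,\qquad d_{j+1}=\lfloor\rho d_j\rfloor+1,
\]
and let $\D_\infty=\{1\}$. Since $d_{j+1}$ is the first integer to the right of $[d_j,\rho d_j]$, for every $1\le\rho\le\infty$ we have:
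\begin{equation}\label{eq:tile}
\parbox{0.8\columnwidth}{\emph{The intervals $[d,\rho d]$, $d\in\D_\rho$, are pairwise disjoint and cover the positive integers.}}
\end{equation}

\subsection{No Jitter ($\xi=1$) and Any Clock Drift ($1\le\gamma\le\infty$)}

Call a vector of positive integers \emph{primitive} if its entries have gcd $1$. Distinct primitive vectors lie on distinct rays from the origin. Indeed, if $\bp$ and $\bq$ are primitive and proportional, then $q_1\bp=p_1\bq$, and taking the gcd of each side gives $q_1=p_1$, so $\bp=\bq$.

\begin{theorem}[{\cite[Theorems 1 and 2]{soa}}]\label{thm:main}
For $\xi=1$, any $1\le k\le M$, and any $1\le\gamma\le\infty$, the code
\[
\C^*_{1,\gamma}=\{\bx\in\X:\ \gcd(\bx)\in\D_\gamma\}
\]
is an optimal zero-error code.
\end{theorem}

For $\gamma=\infty$ the code consists of the primitive inputs, as in \cite[Theorem 1]{soa}. For finite $\gamma$, the codewords on the ray of a primitive input $\bp$ are those of $d_1\bp,d_2\bp,\ldots$ that fit in the frame. They form the set denoted $\mathcal{L}^\gamma_{\bp}$ in \cite{soa}, so this is exactly the code of \cite[Theorem 2]{soa}.

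\begin{proof}[Proof of Theorem~\ref{thm:main}]
For primitive $\bp$ and $d\in\D_\gamma$, the output set of $d\bp$ is the segment $[d,\gamma d]\,\bp$ of the ray through $\bp$. By \eqref{eq:tile} these segments are pairwise disjoint, so the code is zero-error.

Every input has the form $m\bp$ with $m$ a positive integer and $\bp$ primitive. By \eqref{eq:tile} it lies in one of the segments $[d,\gamma d]\,\bp$. Since $d\le m$, the vector $d\bp$ fits in the frame and is a codeword. Thus the output sets of the code cover $\X$, and Lemma~\ref{lem:cover} shows that it is optimal.
\end{proof}

This completes the proof of the main theorem. The rest of the section derives the remaining theorems of \cite{soa}.

\subsection{Jitter ($\xi>1$) and No Clock Drift ($\gamma=1$)}

This is the setting closest to \cite{yeung}. Segments are now replaced by boxes.

\begin{theorem}[{\cite[Theorem 3]{soa}}]\label{thm:jitter}
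For $\xi>1$, $\gamma=1$, and any $1\le k\le M$, the code $\C^*_{\xi,1}=\X\cap\D_\xi^k$ is an optimal zero-error code.
\end{theorem}

\begin{proof}
The output set of $\bc\in\D_\xi^k$ is the box $\prod_i[c_i,\xi c_i]$. By \eqref{eq:tile}, these boxes are pairwise disjoint and cover $\X$. If the box of $\bc$ contains an input $\bx$, then $c_i\le x_i$ for all $i$, so $\bc$ is a codeword. Apply Lemma~\ref{lem:cover}.
\end{proof}

\subsection{Jitter ($\xi>1$) and Unbounded Clock Drift ($\gamma=\infty$)}
\label{sec:unbounded}

As in \cite{soa}, we take $k=2$ here. Let $\mathcal{U}=\{x_2/x_1:\bx\in\X\}$. Put $u_1=\min\mathcal{U}$, and let $u_{j+1}$ be the least element of $\mathcal{U}$ above $\xi^2u_j$, for as long as there is one. This produces $u_1<\cdots<u_n$ such that the intervals $[u_j,\xi^2u_j]$ are pairwise disjoint and cover $\mathcal{U}$. Let $\bp_j$ be the primitive vector with ratio $u_j$. It is an input, being an input divided by its gcd.

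\begin{theorem}[{\cite[Theorem 4]{soa}}]\label{thm:ratio}
For $k=2$, $\xi>1$, and $\gamma=\infty$, the code $\C^*_{\xi,\infty}=\{\bp_1,\ldots,\bp_n\}$ is an optimal zero-error code.
\end{theorem}

\begin{proof}
An input with ratio $u_j$ gives an output with
\begin{equation}\label{eq:slope}
\xi Y_2/Y_1=\xi u_jZ_2/Z_1\in[u_j,\xi^2u_j].
\end{equation}
These intervals are disjoint, so the code is zero-error.

Every input satisfies $x_2/x_1=t^2u_j$ for some $j$ and some $t\in[1,\xi]$. It is then the output of $\bs_j=(1/\xi,u_j)$ under the admissible choice $T=tx_1$, $Z_1=\xi/t$, $Z_2=t$. So $\W\bs_1,\ldots,\W\bs_n$ cover $\X$, and by Lemma~\ref{lem:cover} no zero-error code has more than $n$ codewords.
\end{proof}

\subsection{Jitter ($\xi>1$) and Bounded Clock Drift ($\gamma<\infty$)}

For this case \cite{soa} gives a zero-error code for $k=2$ and does not claim that it is optimal. We verify it for completeness, with $\bp_1,\ldots,\bp_n$ as in Section~\ref{sec:unbounded}.

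\begin{theorem}[{\cite[Theorem 5]{soa}}]\label{thm:both}
For $k=2$, $\xi>1$, and $\gamma<\infty$, the code
\[
\C_{\xi,\gamma}=\X\cap\{d\bp_j:\ d\in\D_{\gamma\xi},\ 1\le j\le n\}
\]
is zero-error.
\end{theorem}

\begin{proof}
Suppose $d\bp_j$ is sent. The output determines $j$ by \eqref{eq:slope}. Dividing $Y_1$ by the first entry of $\bp_j$ gives $TZ_1d\in[d,\gamma\xi d]$, which determines $d$ by \eqref{eq:tile}.
\end{proof}

\section{Numerical Results}

We illustrate Theorem~\ref{thm:main} with the parameters used in \cite{soa} for the radio of \cite{tabesh}, namely $k=2$, $M=65$, $\xi=1$, and $\gamma=7/4$. There are $\varphi(s)$ primitive pairs with sum $s\ge2$, where $\varphi$ is Euler's function. The number of codewords with gcd $d\in\D_\gamma$ is therefore $\sum_{s=2}^{\lfloor M/d\rfloor}\varphi(s)$, which gives the following counts.
\begin{center}
\begin{tabular}{c|ccccccc}
$d$ & 1 & 2 & 4 & 8 & 15 & 27 & 48\\ \hline
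codewords & 1307 & 323 & 79 & 21 & 5 & 1 & 0
\end{tabular}
\end{center}
The total is $1736$ codewords, or $10.76$ bits per frame. The column $d=1$ alone is the optimal code for unbounded drift, with $10.35$ bits per frame. Both rates agree with \cite{soa}.

\section{Conclusion}

Because clock distortions commute, any covering of the inputs by output sets bounds the size of a zero-error code. Without jitter, the output sets of the code of \cite{soa} are disjoint and form such a covering, which proves that the code is optimal. Matching coverings also exist for jitter without drift, and for two pulses under jitter and unbounded drift. Lemma~\ref{lem:cover} remains valid in the cases that \cite{soa} leaves open, but we do not determine optimal codes for them.

\end{document}
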